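# Optimal $L^1$–$L^2$ Growth Rates on Wiener Chaos and Solutions with Small Support

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine the exponential rate at which the ratio of the $L^2$- and $L^1$-norms on the $n$th Wiener chaos can grow, when the number of variables is unrestricted. For scalar coefficients the optimal base is $\sqrt2$. More generally, $\|f\|_2\le(2/p)^{n/2}\|f\|_p$ for $0<p<2$, and this is sharp up to a power of $n$. For coefficients in arbitrary Banach spaces the optimal base is a larger explicit constant, $1.566\ldots$. It follows that the inequality $\|f\|_2\le2^{n/2}\|f\|_1$ fails for vector-valued Rademacher chaos of large degree. The scalar Rademacher case is not settled. We also show that the small support threshold for $L^1$-approximation from vector-valued Wiener chaos is, in the worst case, $\exp(-8n/\pi^2+o(n))$.

**Keywords** $L^1$-approximation · Nikolskii-type inequalities · Wiener chaos · Spherical harmonics · Minimal support

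**Mathematics Subject Classification** 41A17 · 41A50 · 60E15 · 46B09

## 1 Introduction

If the $L^1$- and $L^2$-norms are comparable on a subspace $M$, then $L^1$-approximation from $M$ ignores every error of sufficiently small support. Benyamini, Kroó, Pinkus [3] introduced a parameter $\alpha^*(M)$ that measures how small. They bounded it by means of Nikolskii-type inequalities, and computed it for the span of independent Gaussian variables, where it equals $0.239\ldots$ in every dimension. That span is the first Wiener chaos. Our subject is the $n$th, and the basic question is how large $\|f\|_2/\|f\|_1$ can be on it.

The best scalar bound known to us is $e^{n/2}$. It is proved in Ivanisvili, Tkocz [10] for homogeneous Rademacher chaos, and passes to the Gaussian case by the central limit theorem. For coefficients in a Banach space, the hypercontractive inequality of Borell [4] gives $e^n$. For earlier work on the Gaussian constants, see Janson [13] and Larsson-Cohn [14]. The opposite extremal problem, that of maximizing $\|f\|_1/\|f\|_2$, was recently solved in [21].

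There are reasons to expect the answer $2^{n/2}$. For Rademacher variables and $n=1$ this is the theorem of Szarek [20], extended to all normed spaces by Latała, Oleszkiewicz [15]. Its analogue for $n=2$ was conjectured by Pełczyński, see [10, Remark 6]. It holds for homogeneous holomorphic polynomials, see Bayart [1] and Helson [9]. Homogeneity is essential: for general polynomials of degree $n$ the base is at least $\sqrt3$, see Ivanisvili, Xie [11].

We show that, on Wiener chaos, this expectation is correct for scalars and wrong for vectors, and we find the optimal base in both cases.

In Sect. 2, we fix notation and state the results that we quote. In Sect. 3, we prove that $\|f\|_2\le(2/p)^{n/2}\|f\|_p$ on the scalar $n$th chaos for $0<p<2$. In Sect. 4, we find the optimal base in the $L^1$–$L^q$ inequality, $1<q<\infty$, for coefficients in arbitrary Banach spaces. Both results are sharp up to a power of $n$. Section 5 contains applications to $\alpha^*$, to spherical harmonics and to Rademacher chaos, and ends with the questions that we leave open.

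## 2 Wiener Chaos and $\alpha^*(M)$

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^d$, and let $X$ be a complex Banach space. (Real spaces are covered by complexification.) For $f:\mathbb R^d\to X$, set
$$\|f\|_p:=\Big(\int\|f(x)\|^p\,d\gamma(x)\Big)^{1/p}.$$
As usual, $1/p+1/p'=1$. The Hermite polynomials are defined by $H_k(x)e^{-x^2/2}=(-d/dx)^ke^{-x^2/2}$, and $H_\beta(x):=\prod_jH_{\beta_j}(x_j)$ for a multi-index $\beta$. The *$n$th Wiener chaos* is
$$\mathcal H_n^d(X):=\Big\{\sum_{|\beta|=n}a_\beta H_\beta:\ a_\beta\in X\Big\},\qquad \mathcal H_n^d:=\mathcal H_n^d(\mathbb C).$$
We denote by $\Pi_n^d$ the complex-valued polynomials of total degree at most $n$. Throughout, $n\ge1$.

Mehler's operator is
$$T_\rho f(x):=\int f\big(\rho x+\sqrt{1-\rho^2}\,u\big)\,d\gamma(u).$$
For $0\le\rho\le1$ it preserves integrals. On polynomials it is defined for complex $\rho$ and $x$, and $T_\rho H_\beta=\rho^{|\beta|}H_\beta$. We also recall that, for polynomials $f$ and $b\in\mathbb C^d$,
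$$\int f(u+b)\,d\gamma(u)=\int f(u)\,e^{b\cdot u-b\cdot b/2}\,d\gamma(u),\tag{1}$$
where the dot product is bilinear.

For a subspace $M\subset L^1(\gamma;X)$, let $\alpha^*(M)$ be the supremum of those $\alpha$ for which
$$\int_N\|m\|\,d\gamma\le\tfrac12\|m\|_1\quad\text{whenever } m\in M \text{ and } \gamma(N)\le\alpha .$$
The following is in [3] for real-valued functions. The proof for vector-valued functions is the same.

**Proposition 1** *(i) If $h\in L^1(\gamma;X)$ vanishes off a set of measure less than $\alpha^*(M)$, then zero is a best $L^1$-approximant to $h$ from $M$. No larger number has this property.*

*(ii) If $1<q<\infty$ and $\|m\|_q\le A\|m\|_1$ for all $m\in M$, then $\alpha^*(M)\ge(2A)^{-q'}$.*

*Proof* If $h$ vanishes off $N$, then
$$\|h-m\|_1-\|h\|_1\ge\|m\|_1-2\int_N\|m\|\,d\gamma,$$
with equality for $h=m\chi_N$. This gives (i). Part (ii) is Hölder's inequality. □

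We write points of $\mathbb C^d$ as $w=x+iy$, and let $\Gamma:=\gamma\times\gamma$. This measure is invariant under $w\mapsto e^{i\theta}w$. We will use three known results.

**Theorem 2** *(i) (Beckner [2]) If $1<p<2$ and $\omega=i\sqrt{p-1}$, then $\|T_\omega g\|_{p'}\le\|g\|_p$ for every complex-valued polynomial $g$ on $\mathbb R^d$.*

*(ii) (Janson [12]) If $P$ is a homogeneous holomorphic polynomial of degree $n$ on $\mathbb C^d$ and $0<r\le s<\infty$, then $\|P\|_{L^s(\Gamma)}\le(s/r)^{n/2}\|P\|_{L^r(\Gamma)}$.*

*(iii) (Boué, Dupuis [5]) Let $(B_\tau)$ be a standard Brownian motion in $\mathbb R^d$, and let $G:\mathbb R^d\to\mathbb R$ be Borel and bounded below. Then*
$$\log\int e^G\,d\gamma=\sup_u\ \mathbb E\Big[G\Big(B_1+\int_0^1u_\tau\,d\tau\Big)-\frac12\int_0^1|u_\tau|^2\,d\tau\Big],$$
*where $u$ ranges over the progressively measurable processes with $\mathbb E\int_0^1|u_\tau|^2d\tau<\infty$.*

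Part (iii) is proved in [5] for bounded $G$. The stated form follows by truncation and monotone convergence, see also Lehec [16].

## 3 Scalar Coefficients

We prove more than was announced, since terms of lower degree can be allowed. For $f\in\Pi_n^d$, let $P(x)=\sum_{|\beta|=n}a_\beta x^\beta$ be its homogeneous part of degree $n$. The orthogonal projection of $f$ onto $\mathcal H_n^d$ is $J_nf=\sum_{|\beta|=n}a_\beta H_\beta$. By orthogonality,
$$\int|P|^2\,d\Gamma=2^n\sum_{|\beta|=n}\beta!\,|a_\beta|^2=2^n\|J_nf\|_2^2.\tag{2}$$

**Theorem 3** *Let $0<p<2$. For every $d$ and every $f\in\Pi_n^d$,*
$$\|J_nf\|_2\le\Big(\frac2p\Big)^{n/2}\|f\|_p.\tag{3}$$
*For $p=1$ we have, more precisely,*
$$\|J_nf\|_2\le\frac{\sqrt\pi}{2}\,2^{n/2}\,\|f\|_1.\tag{4}$$
*In particular, these are bounds on $\|f\|_2$ for $f\in\mathcal H_n^d$.*

Equality holds in (4) for $n=1$ and $f=x_1$. In the language of approximation theory, (3) says that
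$$\min_{g\in\Pi_{n-1}^d}\|P-g\|_p\ge\Big(\frac p2\Big)^{n/2}\min_{g\in\Pi_{n-1}^d}\|P-g\|_2$$
for every form $P$ of degree $n$, in any number of variables.

The idea is to take two copies of $f$ and rotate them together. This produces a trigonometric polynomial whose leading coefficient is a perfect square.

**Lemma 4** *Let $\Phi$ be a polynomial in $w$ and $\bar w$ of total degree at most $n$. Let $Q(w)$ be the sum of its terms of degree $n$ that do not contain $\bar w$. Then, for every $r>0$,*
$$\int|Q|^{2r}\,d\Gamma\le\int|\Phi(w)\Phi(iw)|^r\,d\Gamma(w).$$

*Proof* Fix $w$, and set
$$S_w(\theta):=\Phi(e^{i\theta}w)\,\Phi(ie^{i\theta}w).$$
This is a trigonometric polynomial of degree at most $2n$. Its coefficient of $e^{2in\theta}$ is $Q(w)Q(iw)=i^nQ(w)^2$. Thus $e^{-2in\theta}S_w(\theta)$ is an algebraic polynomial in $e^{-i\theta}$ with constant term $i^nQ(w)^2$. By subharmonicity,
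$$|Q(w)|^{2r}\le\frac1{2\pi}\int_0^{2\pi}|S_w(\theta)|^r\,d\theta .$$
Integrate over $w$ and use the rotation invariance of $\Gamma$. □

*Proof of Theorem 3* Assume first that $p\le1$, and take $\Phi(x+iy):=f(x)$. Since $x=(w+\bar w)/2$, we have $Q=2^{-n}P$. Moreover, $\Phi(w)\Phi(iw)=f(x)f(-y)$, and the two factors are independent. Lemma 4 with $r=p$ gives
$$2^{-n}\|P\|_{L^{2p}(\Gamma)}\le\|f\|_p .$$
By Theorem 2(ii) and (2),
$$\|P\|_{L^{2p}(\Gamma)}\ge p^{n/2}\|P\|_{L^2(\Gamma)}=(2p)^{n/2}\|J_nf\|_2,$$
and (3) follows.

To obtain (4), we keep the same $\Phi$ and use both extreme coefficients of $S_w$. These are
$$a=i^n4^{-n}P(w)^2,\qquad b=(-i)^n4^{-n}P(\bar w)^2 .$$
From the Fourier series of $\operatorname{sgn}\cos$,
$$\frac1{2\pi}\int_0^{2\pi}S_w(\theta)\operatorname{sgn}\cos(2n\theta+\varphi)\,d\theta=\frac2\pi\big(ae^{-i\varphi}+be^{i\varphi}\big).$$
A suitable choice of $\varphi$ gives
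$$\frac2\pi(|a|+|b|)\le\frac1{2\pi}\int_0^{2\pi}|S_w(\theta)|\,d\theta .$$
Integrating over $w$ and using (2), we get $\frac4\pi\,2^{-n}\|J_nf\|_2^2\le\|f\|_1^2$. This is (4).

Now let $1<p<2$ and $\omega=i\sqrt{p-1}$. For $x\in\mathbb R^d$, set
$$g_x(u):=f\Big(\frac x{\sqrt p}+\frac u{\sqrt{p'}}\Big),$$
and define
$$\Phi(x+iy):=T_\omega g_x(y)=\int f\Big(\frac{x+i(p-1)y}{\sqrt p}+\sqrt{p-1}\,u\Big)\,d\gamma(u).$$
The integration in $u$ changes only terms of degree less than $n$. Since
$$x+i(p-1)y=\frac p2\,w+\frac{2-p}2\,\bar w,$$
we have $Q=(\sqrt p/2)^nP$.

Let $A(x)$ be the $L^{p'}(\gamma)$-norm of $y\mapsto\Phi(x+iy)$, and let $D(y)$ be the $L^p(\gamma)$-norm of $x\mapsto\Phi(x+iy)$. By Theorem 2(i), and since $1/p+1/p'=1$,
$$\|A\|_p^p\le\int\|g_x\|_p^p\,d\gamma(x)=\|f\|_p^p .$$
As $p\le p'$, Minkowski's integral inequality gives $\|D\|_{p'}\le\|A\|_p$. We apply Hölder's inequality, first in $y$ and then in $x$:
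$$\iint|\Phi(x+iy)|\,|\Phi(-y+ix)|\,d\gamma(y)\,d\gamma(x)\le\int A(x)D(x)\,d\gamma(x)\le\|f\|_p^2 .$$
By Lemma 4 with $r=1$ and by (2), the left-hand side is at least $(p/4)^n2^n\|J_nf\|_2^2$. This proves (3). □

*Remark* The rotation of a pair of Gaussian vectors is the device of Maurey and Pisier, see Pisier [19]. The use of $\operatorname{sgn}\cos$ is the classical Korkin–Zolotarev argument. Applying the sharp Hausdorff–Young inequality inside a window, as in the last step, goes back to Lieb [17].

Every homogeneous harmonic polynomial $Y$ of degree $n$ lies in $\mathcal H_n^d$, because $T_\rho Y=\rho^nY$ by the mean value property. This applies to
$$Z_n(x):=\operatorname{Re}(x_1+ix_2)^n .$$

**Proposition 5** *For $0<p<2$ there is a constant $c_p>0$ such that, for all $n$,*
$$\|Z_n\|_2\ge c_p\,n^{\frac14-\frac1{2p}}\Big(\frac2p\Big)^{n/2}\|Z_n\|_p .$$

*Proof* In polar coordinates,
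$$\|Z_n\|_p^p=\frac1{2\pi}\int_0^{2\pi}|\cos\theta|^p\,d\theta\ \cdot\ 2^{np/2}\int_0^\infty t^{np/2}e^{-t}\,dt .$$
Use this for $p$ and for $2$, and apply Stirling's formula. □

Thus $\sqrt{2/p}$ is the optimal base on $\mathcal H_n^d$ for every $d\ge2$.

## 4 Vector Coefficients

For $\eta>0$, let
$$d\nu_\eta(t):=\frac{\eta\,dt}{\pi(t^2+\eta^2)}$$
be the harmonic measure of the upper half-plane at $i\eta$. Define
$$\lambda(\eta):=\int\log^+|t|\,d\nu_\eta(t)=\frac2\pi\int_0^\eta\frac{\arctan s}{s}\,ds,$$
$$\mu(\eta):=\int\min(t^2,1)\,d\nu_\eta(t)=\frac2\pi\Big(\eta+\arctan\eta-\eta^2\arctan\frac1\eta\Big).$$
The function $\mu(\eta)/\eta^2=\int\min(t^2,\eta^{-2})\,d\nu_1(t)$ is continuous and decreases strictly from $\infty$ to $0$. Hence, for each $q\in(1,\infty)$, there is a unique $\eta$ with
$$q'=1+\frac{\mu(\eta)}{\eta^2}.\tag{5}$$
With this $\eta$, we set $C_q:=e^{\lambda(\eta)}$.

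For $q=2$, equation (5) reads $\eta+(1+\eta^2)\arctan\eta=\pi\eta^2$. This gives $\eta=0.743\ldots$ and
$$C_2=1.566\ldots .$$

**Theorem 6** *Let $1<q<\infty$.*

*(i) For every Banach space $X$, every $d$ and every $f\in\mathcal H_n^d(X)$,*
$$\|f\|_q\le C_q^{\,n}\,\|f\|_1 .$$

*(ii) For every $n$, there exist $d$, a finite-dimensional space $X$ and $f\in\mathcal H_n^d(X)$ such that*
$$\|f\|_q>\frac{C_q^{\,n}}{30\,n^{5/4}}\,\|f\|_1 .$$

### 4.1 The Upper Bound

We move the point at which $f$ is evaluated along a curve in the complex domain. Homogeneity lets us return to $\mathbb R^d$ at a known cost.

**Lemma 7** *Let $f\in\mathcal H_n^d(X)$, $x,y\in\mathbb R^d$ and $0<\rho<1$. Then*
$$\|f(x+iy)\|\le\rho^{-n}\exp\Big(\frac{\rho^2|y|^2}{2(1-\rho^2)}\Big)\,\big(T_\rho\|f(\cdot)\|\big)(x).$$

*Proof* We have
$$\rho^nf(x+iy)=T_\rho f(x+iy)=\int f\big(\rho x+\sqrt{1-\rho^2}\,(u+b)\big)\,d\gamma(u),$$
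where $b=i\rho y/\sqrt{1-\rho^2}$. Apply (1) and the triangle inequality. □

Fix $q$ and the corresponding $\eta$. For $t\in\mathbb R$, set $\rho(t):=\min(1,1/|t|)$. Thus
$$\int\log\frac1\rho\,d\nu_\eta=\lambda(\eta),\qquad\int t^2\rho^2\,d\nu_\eta=\mu(\eta).$$

**Lemma 8** *There is a function $s$, analytic in the upper half-plane and continuous on its closure, with the following properties: $s(i\eta)=1$, $s(\zeta)=O(1+|\zeta|)$, $s$ is real on $[-1,1]$, and*
$$\int\big((\operatorname{Re}s)^2+\kappa\big)\,d\nu_\eta=\frac1q .\tag{6}$$
*Here $\kappa:=\rho^2(\operatorname{Im}s)^2/(1-\rho^2)$ for $|t|>1$, and $\kappa:=0$ for $|t|\le1$.*

*Proof* The function $t\rho(t)^2$ is odd, and it becomes a Lipschitz function on the circle under $t=\tan(\varphi/2)$. Hence there is a bounded analytic function $U$, continuous up to the boundary, with $\operatorname{Im}U(t)=t\rho(t)^2$ and $U(i\eta)=0$. The mean value property for $U$ and $U^2$ gives
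$$\int\operatorname{Re}U\,d\nu_\eta=0,\qquad\int(\operatorname{Re}U)^2\,d\nu_\eta=\int t^2\rho^4\,d\nu_\eta .$$
Let $c:=\eta/(\eta^2+\mu(\eta))$, and define
$$s(\zeta):=1-c\eta+c\,\big(U(\zeta)-i\zeta\big).$$
Then $s(i\eta)=1$. On the real line, $\operatorname{Re}s=1-c\eta+c\operatorname{Re}U$ and $\operatorname{Im}s=-ct(1-\rho^2)$. Thus $s$ is real on $[-1,1]$, and $\kappa=c^2t^2\rho^2(1-\rho^2)$. The left-hand side of (6) therefore equals
$$(1-c\eta)^2+c^2\int\big(t^2\rho^4+t^2\rho^2(1-\rho^2)\big)\,d\nu_\eta=(1-c\eta)^2+c^2\mu(\eta)=\frac{\mu(\eta)}{\eta^2+\mu(\eta)} .$$
By (5), this is $1/q$. □

*Proof of Theorem 6(i)* Fix $\varepsilon>0$, and set $F(x):=\max(\|f(x)\|,\varepsilon)$ and $a(t):=\operatorname{Re}s(t)$.

Let $x,h\in\mathbb R^d$. The $X$-valued function
$$\zeta\mapsto(\zeta+i)^{-n}f\big(x+s(\zeta)h\big)$$
is bounded and analytic in the upper half-plane, and continuous on its closure. The logarithm of its norm is subharmonic, while $\log|\zeta+i|$ equals its own Poisson integral. Hence
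$$\log\|f(x+h)\|\le\int\log\|f(x+s(t)h)\|\,d\nu_\eta(t).$$
For $|t|>1$, we estimate the integrand by Lemma 7 with $\rho=\rho(t)$. For $|t|\le1$, the point $x+s(t)h$ is real and $T_{\rho(t)}$ is the identity. We obtain
$$\log F(x+h)\le n\lambda(\eta)+\int\Big(\frac{\kappa(t)}2|h|^2+\log\big(T_{\rho(t)}F\big)\big(x+a(t)h\big)\Big)\,d\nu_\eta(t).\tag{7}$$
We may write $F$ on the left because the right-hand side is at least $\log\varepsilon$.

Let $u$ be a process as in Theorem 2(iii), and set
$$h:=\int_0^1u_\tau\,d\tau,\qquad I:=\frac12\,\mathbb E\int_0^1|u_\tau|^2\,d\tau .$$
Then $\mathbb E|h|^2\le2I$. For fixed $t$, apply Theorem 2(iii) to $G=\log T_{\rho(t)}F$ and the process $a(t)u$. Since $T_{\rho(t)}$ preserves integrals,
$$\mathbb E\log\big(T_{\rho(t)}F\big)\big(B_1+a(t)h\big)\le\log\|F\|_1+a(t)^2I .$$
Now put $x=B_1$ in (7) and take expectations. The integrand is bounded below, so Tonelli's theorem applies. By (6),
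$$\mathbb E\log F(B_1+h)\le n\lambda(\eta)+\log\|F\|_1+\frac Iq .$$
Multiply by $q$, subtract $I$, and take the supremum over $u$. Theorem 2(iii), with $G=q\log F$, gives
$$\log\|F\|_q^q\le q\big(n\lambda(\eta)+\log\|F\|_1\big).$$
Let $\varepsilon\to0$. □

*Remark* Combining Mehler's operator with analytic continuation in a parameter is a known approach to polynomials of bounded degree, see Eskenazis, Ivanisvili [8], who trace it to Figiel. For the use of Theorem 2(iii) in proving Gaussian inequalities, see Lehec [16].

### 4.2 The Lower Bound

Call a function of the form
$$F(x,\rho)=\sum_{k=0}^nc_k\,\rho^{n-k}H_k(x),\qquad x\in\mathbb R,\quad c_k\in\mathbb C,$$
a *profile*, and set $F^*(x):=\max_{-1\le\rho\le1}|F(x,\rho)|$. We first show that every $F^*$ is nearly the norm of a vector-valued chaos.

**Lemma 9** *For every profile $F$, there are finite-dimensional spaces $X_L$ and functions $f_L\in\mathcal H_n^{L+1}(X_L)$, $L=1,2,\ldots$, such that*
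$$\iint\big|\,\|f_L(x,y)\|-F^*(x)\big|^r\,d\gamma(x)\,d\gamma(y)\to0\qquad(L\to\infty)$$
*for every $r<\infty$. Here $x\in\mathbb R$ and $y\in\mathbb R^L$.*

*Proof* Let $X_L$ be the space of polynomials of degree at most $n$ in $t\in\mathbb R^L$, with the uniform norm on the Euclidean unit ball. The function
$$W_j(y,t):=|t|^jH_j(y\cdot t/|t|)$$
is a polynomial in $(y,t)$, and it belongs to $\mathcal H_j^L$ as a function of $y$. Hence
$$f_L(x,y)(t):=\sum_{k=0}^nc_kH_k(x)\,L^{-(n-k)/2}\,W_{n-k}(y,t)$$
defines an element of $\mathcal H_n^{L+1}(X_L)$.

Set $R:=|y|/\sqrt L$. The difference $W_j-(y\cdot t)^j$ is a fixed linear combination of the terms $|t|^{2i}(y\cdot t)^{j-2i}$, $i\ge1$. Thus, for $|t|\le1$,
$$\big|f_L(x,y)(t)-F\big(x,\,y\cdot t/\sqrt L\big)\big|\le CL^{-1}(1+R)^n(1+|x|)^n,$$
where $C$ denotes a constant that depends only on $F$. As $t$ ranges over the ball, $y\cdot t/\sqrt L$ ranges over $[-R,R]$. Therefore
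$$\big|\,\|f_L(x,y)\|-F^*(x)\big|\le C\big(L^{-1}+|R-1|\big)(1+R)^n(1+|x|)^n .$$
Finally, all moments of $|R-1|$ tend to zero as $L\to\infty$. □

The profile that we need comes from the partial sums of the exponential series.

**Lemma 10** *For every $n$ there is a profile $F$ such that:*

*(i) $F^*(x)\le2\sqrt n\,e^{x^2/2}$ for all $x\in\mathbb R$;*

*(ii) $\|F^*\|_1\le10n$;*

*(iii) for every $\eta>0$, with $b=\eta\sqrt n$,*
$$\Big|\int F(x+b,1)\,d\gamma(x)\Big|\ge\frac1{e\,n^{1/4}}\exp\Big(n\lambda(\eta)+\frac n2\,\mu(\eta)\Big).$$

*Proof* Set $E(\xi):=\sum_{k=0}^n\xi^{2k}/k!$ and $\psi(t):=\min(t^2,1)+2\log^+|t|$. We claim that, for real $\xi$,
$$\frac1{e^2\sqrt n}\,e^{n\psi(\xi/\sqrt n)}\le E(\xi)\le e^{n\psi(\xi/\sqrt n)} .\tag{8}$$
The upper bound is clear when $\xi^2\le n$. When $\xi^2\ge n$, it follows from $\xi^{2k}\le(\xi^2/n)^nn^k$. For the lower bound, keep only the term with $k=\min(n,\lfloor\xi^2\rfloor)$, and use $k!\le e\sqrt k\,(k/e)^k$ if $k\ge1$.

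Since $E$ is positive on $\mathbb R$, we can write $E=|V|^2$ there, where $V$ is a polynomial of degree $n$ with all its zeros in the open lower half-plane. Define the $c_k$, and hence $F$, by
$$V(\xi)=\sum_{k=0}^nc_k(-i\xi)^k .$$

(i) From the definition of $H_k$ and the Fourier transform of the Gaussian, for $\rho\ne0$,
$$F(x,\rho)\,e^{-x^2/2}=\frac1{\sqrt{2\pi}}\int\rho^nV(\xi/\rho)\,e^{-\xi^2/2}e^{ix\xi}\,d\xi .$$
For $|\rho|\le1$, a termwise comparison gives $\rho^{2n}E(\xi/\rho)\le E(\xi)$. Put $\xi=t\sqrt n$. By (8), the function $E(\xi)^{1/2}e^{-\xi^2/2}$ is at most $1$ for $|t|\le1$. For $|t|\ge1$, it is at most
$$\big(|t|e^{(1-t^2)/2}\big)^n\le|t|e^{(1-t^2)/2}.$$
Its integral in $\xi$ is therefore at most $4\sqrt n$. As $4/\sqrt{2\pi}<2$, this proves (i).

(ii) Apply Chebyshev's growth inequality to $F(\cdot,\rho)$ on $[-\sqrt n,\sqrt n]$. Together with (i), it gives, for $|x|\ge4\sqrt n$,
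$$F^*(x)\le2\sqrt n\,\Big(\frac{2\sqrt e\,|x|}{\sqrt n}\Big)^n\le2\sqrt n\,e^{x^2/4}.$$
Using (i) for $|x|\le4\sqrt n$, we obtain
$$\|F^*\|_1\le\frac{16n}{\sqrt{2\pi}}+2\sqrt{2n}\le10n .$$

(iii) Since $\int H_k(x+b)\,d\gamma(x)=b^k$, the integral in (iii) equals $V(ib)$. As $V$ has no zeros in the closed upper half-plane,
$$\log|V(ib)|=\frac12\int\log E(t\sqrt n)\,d\nu_\eta(t).$$
Now use the lower bound in (8) and $\int\psi\,d\nu_\eta=\mu(\eta)+2\lambda(\eta)$. □

*Proof of Theorem 6(ii)* Let $F$ be as in Lemma 10, let $\eta$ satisfy (5), and set $b=\eta\sqrt n$. By (1) and Hölder's inequality,
$$\Big|\int F(x+b,1)\,d\gamma(x)\Big|\le\|F^*\|_q\,\big\|e^{bx-b^2/2}\big\|_{q'}=\|F^*\|_q\,e^{(q'-1)b^2/2}.$$
By (5), $(q'-1)b^2=n\mu(\eta)$. Parts (ii) and (iii) of Lemma 10 now give
$$\frac{\|F^*\|_q}{\|F^*\|_1}\ge\frac{C_q^{\,n}}{10e\,n^{5/4}} .$$
Since $10e<30$, the function $f_L$ of Lemma 9 has the required property for large $L$. □

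## 5 Examples and Open Questions

*Example 1* (Scalar Chaos) For $d\ge2$,
$$\frac1{\pi\,2^n}\le\alpha^*(\mathcal H_n^d)\le e^{-n/2}.$$
The lower bound follows from (4) and Proposition 1(ii), and it holds for $d=1$ as well.

For the upper bound, take $m=Z_n$ and $N=\{x:x_1^2+x_2^2>n\}$, so that $\gamma(N)=e^{-n/2}$. Under the measure $|Z_n|\,d\gamma$, the variable $(x_1^2+x_2^2)/2$ has density proportional to $\phi(t)=t^ke^{-t}$, where $k=n/2$. Since $\phi(k+t)>\phi(k-t)$ for $0<t<k$, the set $N$ carries more than half of $\|Z_n\|_1$.

*Example 2* (Vector-Valued Chaos) Here we can find the exact exponent. Let $\alpha_n$ be the infimum of $\alpha^*(\mathcal H_n^d(X))$ over all $d$ and all Banach spaces $X$.

**Theorem 11** *As $n\to\infty$,*
$$\alpha_n=\exp\Big(-\frac8{\pi^2}\,n+O\big(\sqrt{n\log n}\big)\Big).$$

*Proof* We have $\lambda(\eta)\le2\eta/\pi$ and $\mu(\eta)\le4\eta/\pi$. By Theorem 6(i), Proposition 1(ii) and (5),
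$$\log\frac1{\alpha_n}\le\Big(1+\frac4{\pi\eta}\Big)\Big(\frac{2\eta n}\pi+\log2\Big)$$
for every $\eta>0$. For $\eta=n^{-1/2}$, the right-hand side is $8n/\pi^2+O(\sqrt n)$.

For the other direction, let $n$ be large, and set
$$\eta=\sqrt{\frac{3\log n}n},\qquad b=\eta\sqrt n,\qquad r=\Big(\frac4\pi-2\eta\Big)\sqrt n .$$
With $F$ as in Lemma 10, define $G(x,\rho):=F(x+b\rho,\rho)$. This is again a profile, because
$$H_k(x+b\rho)=\sum_{j=0}^k\binom kj(b\rho)^{k-j}H_j(x).$$
From $\arctan s\ge s-s^3/3$ we get $\lambda(\eta)+\mu(\eta)/2\ge4\eta/\pi-\eta^2$ for $\eta\le1$. Lemma 10(iii) therefore gives
$$\|G^*\|_1\ge\frac1{e\,n^{1/4}}\exp\Big(\frac{4\eta n}\pi-n\eta^2\Big).$$
By Lemma 10(i), $G^*(x)\le2\sqrt n\,e^{(|x|+b)^2/2}$. Hence, for an absolute constant $C$,
$$\int_{|x|\le r}G^*\,d\gamma\le Cn\,e^{br+b^2/2}=Cn\exp\Big(\frac{4\eta n}\pi-\frac32\,n\eta^2\Big).$$
The quotient of these two bounds is $O(n^{5/4}e^{-n\eta^2/2})=O(n^{-1/4})$.

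Thus, for large $n$, the set $\{|x|>r\}$ carries more than half of $\|G^*\|_1$. By Lemma 9, the same set carries more than half of the $L^1$-norm of some $f_L\in\mathcal H_n^{L+1}(X_L)$. Consequently
$$\alpha_n\le\gamma\{|x|>r\}\le e^{-r^2/2}=\exp\Big(-\frac8{\pi^2}\,n+O\big(\sqrt{n\log n}\big)\Big).\qquad\square$$

Since $8/\pi^2>\log2$, the worst-case threshold for vector-valued functions is exponentially smaller than the scalar threshold of Example 1.

*Example 3* (Spherical Harmonics) Let $\sigma$ be the normalized surface measure on $S^{d-1}$, $d\ge2$. Let $Y$ be a nonzero homogeneous harmonic polynomial of degree $n$, and set $\varrho(x):=|x|^n$. Then $\|Y\|_p=\|\varrho\|_p\|Y\|_{L^p(\sigma)}$. For $0<p<2$, Theorem 3 therefore gives
$$\frac{\|Y\|_{L^2(\sigma)}}{\|Y\|_{L^p(\sigma)}}\le\Big(\frac2p\Big)^{n/2}\frac{\|\varrho\|_p}{\|\varrho\|_2}\le\Big(\frac2p\Big)^{n/2}.$$
By Proposition 5, the harmonic $Z_n$ attains the middle expression up to the factor $c_pn^{1/4-1/(2p)}$, which does not depend on $d$. For fixed $n$, we have $\|\varrho\|_p/\|\varrho\|_2\to1$ as $d\to\infty$. Thus $\sqrt{2/p}$ is the optimal dimension-free base.

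Dimension-free bounds with a larger base are due to Duoandikoetxea [7]. For fixed $d$, the order of growth in $n$ was found by Dai, Feng, Tikhonov [6].

*Example 4* (Rademacher Chaos) Let $f=\sum_{|S|=n}a_S\prod_{j\in S}\varepsilon_j$, where the $\varepsilon_j$ are independent random signs and the sum is finite. Consider the inequality
$$\|f\|_2\le2^{n/2}\|f\|_1 .\tag{9}$$
Equality holds for $f=\prod_{j=1}^n(\varepsilon_{2j-1}+\varepsilon_{2j})$. For $n=1$, inequality (9) is true in every normed space [15].

**Corollary 12** *(i) For all sufficiently large $n$, inequality (9) fails for some $f$ with coefficients in a finite-dimensional normed space. No base smaller than $C_2=1.566\ldots$ can replace $\sqrt2$ for all such $f$ and all $n$.*

*(ii) For every $n$ there is a $\tau_n>0$ such that (9) holds whenever the coefficients are real and $\max_j\sum_{S\ni j}a_S^2\le\tau_n\sum_Sa_S^2$.*

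*Proof* (i) Let $e_k$ be the $k$th elementary symmetric polynomial in $L$ signs, and set $h_k:=k!\,L^{-k/2}e_k$. Then
$$h_{k+1}=h_1h_k-k\Big(1-\frac{k-1}L\Big)h_{k-1}.$$
Hence $h_k$ is a polynomial in $h_1$ whose coefficients tend to those of $H_k$ as $L\to\infty$.

Take the function of Theorem 6(ii) with $q=2$. Replace each $H_k(x_j)$ by $h_k$, using a separate block of signs for each $j$. The result is a homogeneous Rademacher chaos of degree $n$. Its $L^1$- and $L^2$-norms converge to those of the Gaussian function, by the central limit theorem and the boundedness of all moments of $h_1$. For large $L$, its ratio of norms therefore exceeds $C_2^n/(30n^{5/4})$. It remains to note that $C_2>\sqrt2$.

(ii) Normalize so that $\sum a_S^2=1$. Let $g\in\mathcal H_n^d$ be the same multilinear form in Gaussian variables. By the invariance principle of Mossel, O'Donnell, Oleszkiewicz [18, Theorem 2.1], the distribution functions of $f$ and $g$ differ uniformly by at most $\delta$, where $\delta\to0$ as $\tau_n\to0$ for fixed $n$. Both functions have $L^2$-norm one. Hence, for every $R>0$,
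$$\big|\,\|f\|_1-\|g\|_1\big|\le2R\delta+\frac1R .$$
By (4), $\|g\|_1\ge(2/\sqrt\pi)\,2^{-n/2}$, and $2/\sqrt\pi>1$. Choose first $R$ large and then $\tau_n$ small. □

We have not proved (9) for all scalar coefficients and all $n$. Lemma 4 depends on a continuous group of rotations, for which we have found no substitute on the discrete cube.

**Conjecture** *Inequality (9) holds for every $n$ and all scalar coefficients.*

Two Gaussian questions also remain. The first is whether the factor $n^{1/4}$ that separates (4) from Proposition 5 can be removed from the upper bound, and whether $Z_n$ is exactly extremal in $\mathcal H_n^d$, as it is for $n=1$. The second is the exponential rate of $\inf_d\alpha^*(\mathcal H_n^d)$, which Example 1 places between $1/2$ and $\log2$.

## References

1. Bayart, F.: Hardy spaces of Dirichlet series and their composition operators. Monatsh. Math. **136**, 203–236 (2002)
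2. Beckner, W.: Inequalities in Fourier analysis. Ann. Math. **102**, 159–182 (1975)
3. Benyamini, Y., Kroó, A., Pinkus, A.: $L^1$-approximation and finding solutions with small support. Constr. Approx. **36**, 399–431 (2012)
4. Borell, C.: On the integrability of Banach space valued Walsh polynomials. In: Séminaire de Probabilités XIII. LNM, vol. 721, pp. 1–3. Springer, Berlin (1979)
5. Boué, M., Dupuis, P.: A variational representation for certain functionals of Brownian motion. Ann. Probab. **26**, 1641–1659 (1998)
6. Dai, F., Feng, H., Tikhonov, S.: Reverse Hölder's inequality for spherical harmonics. Proc. Am. Math. Soc. **144**, 1041–1051 (2016)
7. Duoandikoetxea, J.: Reverse Hölder inequalities for spherical harmonics. Proc. Am. Math. Soc. **101**, 487–491 (1987)
8. Eskenazis, A., Ivanisvili, P.: Polynomial inequalities on the Hamming cube. Probab. Theory Relat. Fields **178**, 235–287 (2020)
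9. Helson, H.: Hankel forms and sums of random variables. Studia Math. **176**, 85–92 (2006)
10. Ivanisvili, P., Tkocz, T.: Comparison of moments of Rademacher chaoses. Ark. Mat. **57**, 121–128 (2019)
11. Ivanisvili, P., Xie, X.: Grokability in five inequalities. arXiv:2605.05193 (2026)
12. Janson, S.: On hypercontractivity for multipliers on orthogonal polynomials. Ark. Mat. **21**, 97–110 (1983)
13. Janson, S.: Gaussian Hilbert Spaces. Cambridge Tracts in Mathematics, vol. 129. Cambridge University Press, Cambridge (1997)
14. Larsson-Cohn, L.: $L^p$-norms of Hermite polynomials and an extremal problem on Wiener chaos. Ark. Mat. **40**, 133–144 (2002)
15. Latała, R., Oleszkiewicz, K.: On the best constant in the Khinchin–Kahane inequality. Studia Math. **109**, 101–104 (1994)
16. Lehec, J.: Representation formula for the entropy and functional inequalities. Ann. Inst. Henri Poincaré Probab. Stat. **49**, 885–899 (2013)
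17. Lieb, E.H.: Integral bounds for radar ambiguity functions and Wigner distributions. J. Math. Phys. **31**, 594–599 (1990)
18. Mossel, E., O'Donnell, R., Oleszkiewicz, K.: Noise stability of functions with low influences: invariance and optimality. Ann. Math. **171**, 295–341 (2010)
19. Pisier, G.: Probabilistic methods in the geometry of Banach spaces. In: Probability and Analysis. LNM, vol. 1206, pp. 167–241. Springer, Berlin (1986)
20. Szarek, S.J.: On the best constants in the Khinchin inequality. Studia Math. **58**, 197–208 (1976)
21. Sharp moment comparisons for Gaussian chaoses. Preprint, arXiv:2612.29892 (2026)
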